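\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}

\title{Cache misses of stencil operations and the successive minima
of the interference lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We bound the number of non-compulsory cache misses in one pointwise
evaluation, on a large structured grid, of an explicit stencil that contains
the nearest-neighbor star.
The bounds are given by a formula in the successive minima of the interference
lattice, and they agree up to a factor depending only on the dimension $d$ and
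the stencil radius.
The lower bound holds for every set-associative cache.
The upper bound holds whenever the associativity times the length of the
shortest lattice vector exceeds a constant.
For favorable grids and a direct-mapped cache of $S$ one-word lines, it reduces
the overhead of order $S^{-1/d}$ obtained by Frumkin and Van der Wijngaart to
the optimal order $S^{-1/(d-1)}$.
For star stencils and large, fully associative, explicitly managed caches with
one-word lines, we also improve the leading constant in the upper bound of Hupp
and Jacob for every $d\geq3$.
The ratio between the upper and lower constants, which grew linearly with $d$,
is now less than $2.45$ in all dimensions.
\end{abstract}

\section{Introduction}
A stencil operator does little arithmetic per word, so its speed is governed
largely by the traffic between memory and cache.
Every word of the input has to be fetched once.
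How many are fetched again depends on the order in which the grid is traversed,
on the capacity of the cache, and on which words compete for the same cache
set.
We call the relative excess over one pass through the data the
\textit{overhead}.

Lower bounds on memory traffic go back to Hong and Kung \cite{HK}, and the
description of conflicts by linear congruences to Ghosh, Martonosi and Malik
\cite{GMM}.
Frumkin and Van der Wijngaart \cite{FW}, see also \cite{FWJ}, showed that on a
large $d$-dimensional grid a cache of $S$ words forces an overhead of order at
least $S^{-1/(d-1)}$.
For a direct-mapped cache they achieved overhead $O(eS^{-1/d})$, where $e$ is
the eccentricity of a reduced basis of the \textit{interference lattice}, the
lattice of index differences of conflicting words.
The two exponents differ even for the most favorable lattices, and for other
lattices the gap is wider.
They remarked that for favorable lattices a sweep along a coordinate axis closes
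the gap if the associativity exceeds the stencil diameter.
Their later tilings by Voronoi cells and by blocks built on successive minima
\cite{FW2} again have exponent $1/d$ and depend on the eccentricity.
Lattice tilings for other loop nests are studied in \cite{AHT}.

More is known when there are no conflicts.
Rivera and Tseng \cite{RT} and Leopold \cite{LEO} studied sweeps of
two-dimensional tiles through three-dimensional grids.
The sharpest bounds we know for fully associative caches are those of Hupp and
Jacob \cite{HJ}.
For star stencils their leading constants agree when $d=2$.
They differ by a factor $\sqrt2$ when $d=3$, and by a factor $(d!)^{1/(d-1)}$,
which grows linearly with $d$, when $d\geq4$.

This paper makes two contributions.
The first is the order of the optimal overhead in the presence of conflicts.
Let $a$ be the associativity, let $\lambda_1\leq\dots\leq\lambda_d$ be the
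successive minima of the interference lattice, with the first coordinate
measured in cache lines, and put
\begin{equation}\label{eq:R}
R=\min_{2\leq k\leq d}\,(a\lambda_1\cdots\lambda_k)^{1/(k-1)} .
\end{equation}
We show that for stencils containing the star the optimal overhead is of order
$1/R$, provided that all sides of the grid are at least a constant times $R$.
The lower bound (Theorem \ref{thm:LOWER}) needs no assumption on the lattice.
The upper bound (Theorem \ref{thm:UPPER}) assumes that $a\lambda_1$ exceeds a
constant, or a weaker explicit condition if lines consist of one word.
All these constants depend only on $d$ and the stencil radius.
This closes the gap between the exponents in \cite{FW}, removes the
eccentricity, and quantifies the cost of an unfavorable array size.
In particular, one short lattice vector need not make a grid unfavorable.

The second contribution concerns the leading constant for fully associative,
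explicitly managed caches with one-word lines, as $S\to\infty$ on grids whose
sides are much longer than $S^{1/(d-1)}$ (Theorem \ref{thm:CONSTANT}).
For star stencils we come within a factor $(3/2)^{1/2}$ of the lower bound of
\cite{HJ} for $d=3$, within $(3/2)^{1/3}$ for $d=4$, and within
$2d^{1/(2d-2)}<2.45$ for $d\geq5$.

\section{Cache model and definitions}\label{sec:MODEL}
A cache with parameters $(a,z,w)$ consists of $z$ sets, each with room for $a$
lines of $w$ words, so its size is $S=azw$.
It is direct-mapped if $a=1$ and fully associative if $z=1$.
The word at address $A$ belongs to line $\lfloor A/w\rfloor$, and this line can
be held only in set $\lfloor A/w\rfloor\bmod z$.
The cache is empty at the start, and each transfer of a line into it counts as a
\textit{miss}.
Under the \textit{least recently used} (LRU) policy, a line is evicted only when
$a$ other lines of its set have been requested since its own last request.

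Let $d\geq2$.
An array $u$ is stored on the grid $G=\prod_{i}\{1,\dots,n_i\}$, with $u(\bx)$
at address
\[
A(\bx)=A_0+\mm\cdot\bx,\qquad \mm=(1,\;n_1,\;n_1n_2,\;\dots,\;n_1\cdots n_{d-1}).
\]
We use this formula for all $\bx\in\Z^d$.
A \textit{row} is a set $\bx+\Z\be_1$.
A \textit{piece} is a set of $w$ consecutive points of a row whose addresses form
a line.
The pieces partition $\Z^d$.

A \textit{stencil} of radius $r$ is a set $K\subset\{-r,\dots,r\}^d$.
Throughout, $K$ contains the star $\{\mathbf{0},\pm\be_1,\dots,\pm\be_d\}$.
The result $q$ is to be computed on a box $\Omega$ of
$l_1\times\dots\times l_d$ points, with $\Omega+K\subset G$.
As in \cite{FW}, a \textit{computation} is pointwise and leaves $u$ where it is
stored.
It visits the points of $\Omega$ in some order, and at $\bx$ it reads all words
$u(\bx+\bk)$, $\bk\in K$, before moving on.
We denote the number of misses by $\mu$.
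Except in Section \ref{sec:MULTI}, only $u$ passes through the cache.
Since $\mathbf{0}\in K$, at least $|\Omega|/w$ different lines are read, and the
overhead is $\mu w/|\Omega|-1$.

We measure the first coordinate in lines, and write
\[
\bar\bx=(x_1/w,x_2,\dots,x_d),\qquad l=\min(l_1/w,l_2,\dots,l_d).
\]
The interference lattice and its scaled version are
\[
L=\{\bv\in\Z^d \mid \mm\cdot\bv\equiv0 \bmod zw\},\qquad
\Lambda=\{\bar\bv\mid \bv\in L\}.
\]
Let $\|\cdot\|$ be the maximum norm.
The successive minimum $\lambda_i$ is the least $t$ such that $\Lambda$ has $i$
linearly independent vectors of norm at most $t$.
We define $R$ by Equation \ref{eq:R}.

A nonzero vector of $L$ either has a nonzero coordinate other than the first or
is a multiple of $zw\,\be_1$, so $\lambda_1\geq1$.
Since $\det L=zw$ and $\det\Lambda=z$, Minkowski's second theorem
\cite[Ch.\ VIII]{CASSELS} gives $z/d!\leq\lambda_1\cdots\lambda_d\leq z$.
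Hence
\begin{equation}\label{eq:RANGE}
1\leq(a\lambda_1^d)^{1/(d-1)}\leq R\leq(az)^{1/(d-1)}=(S/w)^{1/(d-1)} .
\end{equation}
Finally, $N(t)$ denotes the number of vectors of $\Lambda$ of norm at most $t$.
The estimates of $N(t)$ that we need are proved in Appendix A.

\section{A lower bound for cache misses}\label{sec:LOWER}
We first show that every computation, under any replacement policy, has overhead
of order at least $1/R$.
When a box of the grid is half computed, the words that separate its two halves
are still needed.
If the box is somewhat wider than $R$, the cache sets to which it is mapped cannot
hold these words, however large the rest of the cache may be.

Put $t=\lceil20d(5d)^dR\rceil$ and assume $l\geq t$.
We can place in $\Omega$ at least $2^{-d}|\Omega|/(wt^d)$ disjoint boxes with
sides $s_1=wt$ and $s_2=\dots=s_d=t$.
An \textit{$i$-segment} of a box is a maximal set of its points that differ only
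in coordinate $i$.
The $1$-segments of all the boxes occupy disjoint runs of $wt$ consecutive
addresses, so a line meets at most two of them.
Fix one box $Q$.

We begin with the room available to $Q$.
Suppose that its words are mapped to $\sigma$ cache sets.
For each of these sets choose a piece that meets $Q$ and is mapped to that set.
Translate the piece by the $N(t)$ vectors $\bv\in L$ with $\|\bar\bv\|\leq t$.
The translates are distinct pieces mapped to the same set.
This produces $\sigma N(t)$ disjoint pieces inside a box with sides
$5wt,3t,\dots,3t$, so $\sigma N(t)\leq5^dt^d$.
By Equation \ref{eq:NLOW} of Appendix A, $N(t)\geq d^{-d}at^2/R$.
At any moment, therefore, the number of cached lines that contain a word of $Q$
is at most
\begin{equation}\label{eq:ROOM}
a\sigma\leq(5d)^dR\,t^{d-2}\leq\frac{t^{d-1}}{20d} .
\end{equation}

Next consider the moment at which the set $X$ of completed points of $Q$ reaches
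size $\lfloor|Q|/2\rfloor$.
Call a segment \textit{mixed} if it meets both $X$ and $Q\setminus X$, and let
$f_i$ be the number of mixed $i$-segments.
We estimate the $f_i$ by the standard routing argument for bisections of meshes
\cite{LEIGHTON}.
Join each $\bx\in X$ to each $\by\in Q\setminus X$ by a path of $d$ legs, the
$i$th of which changes coordinate $i$ from $x_i$ to $y_i$.
Some leg starts in $X$ and ends outside $X$, so it lies in a mixed segment.
A given $i$-segment carries the $i$th leg of at most $s_i|Q|$ paths, because it
determines $y_1,\dots,y_{i-1}$ and $x_{i+1},\dots,x_d$.
Thus
\[
\sum_{i=1}^d f_is_i|Q|\geq|X|\,|Q\setminus X|\geq|Q|^2/5 ,
\]
and $f_i\geq|Q|/(5ds_i)$ for some $i$.

Each mixed $i$-segment contains adjacent points $\bx\in X$ and $\bx'\notin X$.
The word $u(\bx)$ has been read for $\bx$ and will be read again for $\bx'$.
If $i\geq2$, this gives at least $wt^{d-1}/(5d)$ different words.
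If $i=1$, it gives at least $t^{d-1}/(5d)$ words in different $1$-segments.
In both cases the words occupy at least $t^{d-1}/(10d)$ lines.
By Equation \ref{eq:ROOM}, at least $t^{d-1}/(20d)$ of these lines are absent from
the cache at the moment considered, and each of those is fetched at least twice.

A line is counted in this way for at most two boxes.
Summing over the boxes, we find at least $|\Omega|/(40d\,2^dwt)$ lines that are
fetched more than once.
With $C_1=21d(5d)^d$ and $c_1=1/(40d\,2^dC_1)$ we have $t\leq C_1R$, and we obtain
the following bound.

\begin{theorem}\label{thm:LOWER}
For every cache $(a,z,w)$, every replacement policy and every grid with
$l\geq C_1R$, each computation of a stencil containing the star has
\[
\mu\geq\frac{|\Omega|}{w}\left(1+\frac{c_1}{R}\right).
\]
The positive constants $c_1$ and $C_1$ depend only on $d$.
\end{theorem}

For $w=1$, the term $k=d$ of Equation \ref{eq:R} gives the order $S^{-1/(d-1)}$ of
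the lower bound in \cite{FW}.
The terms with $k<d$ account for conflicts that no traversal can avoid.

\section{An upper bound for cache misses. Tilted sweep algorithm}\label{sec:UPPER}
To match Theorem \ref{thm:LOWER} we use blocks of width proportional to $R$.
Such a block may be far larger than the cache.
We sweep it with a hyperplane, as in wavefront methods \cite{LAMPORT,HJ}, so that
only a thin slab has to be free of conflicts.
The new step is to choose the slope of the hyperplane so that the slab avoids
nearly all of the interference lattice.
The \textit{tilted sweep algorithm} has as parameters an integer $t\geq1$ and a
vector $\xi\in\mathbb{R}^d$:

\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
\>cut $\Omega$ into blocks with sides $wt,t,\dots,t$, the last in each direction
possibly shorter\\
\>\texttt{do} for each block\\
\>\>\texttt{do} for each $\bx$ in the block, in nondecreasing order of
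$\xi\cdot\bar\bx$\\
\>\>\>compute $q(\bx)$\\
\>\>\texttt{end do}\\
\>\texttt{end do}
\end{tabbing}

We have to exclude grids on which the operands of a single stencil, or of a few
neighboring ones, already overfill a cache set.
Call the grid \textit{admissible} if
\begin{equation}\label{eq:ADM}
a\lambda_1\geq C_0,\qquad\text{or}\qquad
w=1\ \text{ and }\ L\cap\conv(K-K)=\{\mathbf{0}\}.
\end{equation}
The constant $C_0>32rd$ depends only on $d$ and $r$, and is specified below.
If $a\geq C_0$, every grid is admissible.

\paragraph{Conflicts lie in a slab.}
Let $K_w=K-\{0,\dots,w-1\}\be_1$.
If a piece is read during the visit to $\bx$, its first point lies in $\bx+K_w$.
Define
\[
H=\conv\{\bar\bk-\bar\bk'\mid\bk,\bk'\in K_w\},\qquad
h(\xi)=\max_{\by\in H}\xi\cdot\by .
\]
The set $H$ is symmetric, and it lies in $[-2r,2r]^d$ because
$(2r+w-1)/w\leq2r$.
Put $s=t+2r$ and consider the slab
\[
\Sigma=\{\by\in\mathbb{R}^d\mid\|\by\|\leq s,\ |\xi\cdot\by|\leq h(\xi)\}.
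\]

Suppose that a piece with first point $\by$ is read at $\bx$, and read again at a
point $\bx'$ of the same block.
Suppose that between these two reads a piece with first point $\by''$ is read at
$\bx''$.
Then $\xi\cdot\bar\bx\leq\xi\cdot\bar\bx''\leq\xi\cdot\bar\bx'$, and the vector
$\bv=\by''-\by$ satisfies
\[
\bar\bv\in\bar\bx''-\bar\bx+H\qquad\text{and}\qquad
\bar\bv\in\bar\bx''-\bar\bx'+H .
\]
The first inclusion gives $\|\bar\bv\|\leq s$ and $\xi\cdot\bar\bv\geq-h(\xi)$.
The second gives $\xi\cdot\bar\bv\leq h(\xi)$.
Therefore
\begin{equation}\label{eq:SLAB}
\bar\by''-\bar\by\in\Sigma .
\end{equation}
The number $\mm\cdot\bv/w$ is the difference between the line numbers of the two
pieces.
So the other lines of the same cache set that are read in between give distinct
nonzero points of $\Lambda\cap\Sigma$.
It follows that if
\begin{equation}\label{eq:FEW}
|(\Lambda\setminus\{\mathbf{0}\})\cap\Sigma|<a ,
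\end{equation}
then under LRU each piece causes at most one miss in each block.

A block with sides $wt_1,t_2,\dots,t_d$, where $t_1$ need not be an integer, reads
from at most $\prod_{i\geq2}(t_i+2r)$ rows.
In each row it reads at most $t_1+2r/w+2\leq t_1+4r$ pieces.
We sum $\prod_i(t_i+4r)$ over all blocks, writing $\bar l_1=l_1/w$ and
$\bar l_i=l_i$ for $i\geq2$.
Under condition (\ref{eq:FEW}) this yields
\begin{equation}\label{eq:COUNT}
\mu\leq\prod_{i=1}^d\left(\bar l_i+4r\lceil\bar l_i/t\rceil\right)
\leq\frac{|\Omega|}{w}\left(1+\frac{4r}{t}+\frac{4r}{l}\right)^d .
\end{equation}

\paragraph{Multiples of the shortest vector.}
Let the grid be admissible, and let $\bb\in\Lambda$ have norm $\lambda_1$.
We claim that there is an axis-parallel cube $\Xi\subset[-2,2]^d$, whose side
$\delta\in(0,1]$ depends only on $d$ and $r$, such that
\begin{equation}\label{eq:XI}
\|\xi\|\geq1/2\quad\text{and}\quad
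\lceil a/4\rceil\,|\xi\cdot\bb|>h(\xi)\qquad\text{for all }\xi\in\Xi .
\end{equation}
Note that $h(\xi)\leq4rd$ on $[-2,2]^d$.
If $a\lambda_1>32rd$, choose $i$ with $|b_i|=\lambda_1$.
On the cube $\be_i+[0,1/(2d)]^d$ we have $|\xi\cdot\bb|\geq\lambda_1/2$, and
(\ref{eq:XI}) follows.
If $a\lambda_1\leq32rd$, the second alternative of (\ref{eq:ADM}) holds, so $w=1$
and $\bb\notin H$.
A separating hyperplane gives $\xi_0$ with $\|\xi_0\|=1$ and
$\xi_0\cdot\bb>h(\xi_0)$, and by continuity (\ref{eq:XI}) holds on a small cube
around $\xi_0$.
In this case $\bb$ is an integer vector of norm at most $32rd$.
For given $d$ and $r$ there are only finitely many such pairs $(K,\bb)$, so one
value of $\delta$ serves in all cases.
This proves the claim.

For $\xi\in\Xi$, a multiple $j\bb$ can lie in $\Sigma$ only if
$|j|<\lceil a/4\rceil$.
The number of nonzero multiples of $\bb$ in $\Sigma$ is thus at most
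$2(\lceil a/4\rceil-1)<a/2$.

\paragraph{The other lattice vectors.}
Choose $\xi$ uniformly at random in $\Xi$.
Given $\by\neq\mathbf{0}$, fix all coordinates of $\xi$ except one for which
$|y_j|=\|\by\|$.
The condition $|\xi\cdot\by|\leq4rd$ confines $\xi_j$ to an interval of length
$8rd/\|\by\|$.
Hence $\by\in\Sigma$ with probability at most $8rd/(\delta\|\by\|)$.
For $s\leq R$, Equation \ref{eq:SUM} of Appendix A bounds the expected number of
points of $\Lambda\setminus\Z\bb$ in $\Sigma$ by
\[
\frac{8rd}{\delta}\sum_{\substack{\by\in\Lambda\setminus\Z\bb\\ \|\by\|\leq s}}
\frac1{\|\by\|}\leq\frac{32rd\,6^d}{\delta}\cdot\frac{as}{R} .
\]
Let $\varepsilon=\delta/(256rd\,6^d)$.
If $s\leq\varepsilon R$, the expectation is at most $a/8$.
With probability at least $1/2$ there are then at most $a/4$ such points, and
\begin{equation}\label{eq:THREEQUARTERS}
|(\Lambda\setminus\{\mathbf{0}\})\cap\Sigma|<3a/4 ,
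\end{equation}
which implies (\ref{eq:FEW}).

Now set $C_0=((4r+2)/\varepsilon)^{d-1}$ and assume $l\geq R$.
If $\varepsilon R\geq4r+2$, we take $t=\lfloor\varepsilon R\rfloor-2r$.
Then $s\leq\varepsilon R$ and $t\geq\varepsilon R/2$, so Equation \ref{eq:COUNT}
gives overhead $O(1/R)$.
If $\varepsilon R<4r+2$, then $a\lambda_1<C_0$ by Equation \ref{eq:RANGE}, so
admissibility forces $w=1$.
Since $R$ is bounded in this case, the trivial estimate $\mu\leq|K||\Omega|$ also
gives overhead $O(1/R)$.
We have proved the following.

\begin{theorem}\label{thm:UPPER}
For every cache $(a,z,w)$ with LRU replacement and every admissible grid with
$l\geq R$, there are $t$ and $\xi$ for which the tilted sweep algorithm has
\[
\mu\leq\frac{|\Omega|}{w}\left(1+\frac{C_2}{R}\right),
\]
where $C_2$ depends only on $d$ and $r$.
Consequently, on an admissible grid with $l\geq C_1R$ the optimal overhead lies
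between $c_1/R$ and $C_2/R$.
\end{theorem}

The proof of Theorem \ref{thm:LOWER} counts only repeated fetches.
So, under the same assumptions, the least possible number of misses other than
first fetches is of order $|\Omega|/(wR)$.

\section{Lower and upper bounds for several arrays}\label{sec:MULTI}
We now let $p$ arrays $u_1,\dots,u_p$, all stored on $G$, share the cache.
At $\bx$ the array $u_j$ is accessed on $\bx+K_j$, where
$\mathbf{0}\in K_j\subset K$ and $K_1=K$.
A write is treated like a read, so $q$ may be one of the arrays, with
$K_j=\{\mathbf{0}\}$.
The word $u_j(\bx)$ has address $A_j+\mm\cdot\bx$, and no line is shared by two
arrays.

The argument of Section \ref{sec:LOWER} applies to $u_1$ whatever else the cache
holds.
Each of the other arrays adds at least $|\Omega|/w$ misses.

For the upper bound we assume, as in \cite{FW}, that the offsets $A_j$ are at our
disposal.
Fix $\xi\in\Xi$ satisfying (\ref{eq:THREEQUARTERS}).
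Take the $A_j$ to be multiples of $w$, with the residues $A_j/w\bmod z$ independent
and uniform.
Consider two accesses to a piece of $u_i$ within one block.
By Equation \ref{eq:SLAB}, the lines of $u_j$, $j\neq i$, that are accessed in
between and belong to the same cache set give distinct vectors $\bv\in\Z^d$ with
\begin{equation}\label{eq:CROSS}
\bar\bv\in\Sigma,\qquad \mm\cdot\bv\equiv A_i-A_j \bmod zw .
\end{equation}
The candidates are the vectors with $\bar\bv\in\Sigma$ and $w\mid\mm\cdot\bv$.
Two candidates in the same row differ by a multiple of $w\be_1$, so the cubes
$\bar\bv+[0,1)^d$ are disjoint.
These cubes lie in the region $\|\by\|\leq2s$, $|\xi\cdot\by|\leq6rd$, whose volume
is at most $24rd(4s)^{d-1}$ because $\|\xi\|\geq1/2$.
For given $i\neq j$, a candidate satisfies the congruence with probability $1/z$.
Since $s\leq\varepsilon R$ and $R^{d-1}\leq az$, the expected number of solutions
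$(i,j,\bv)$ of (\ref{eq:CROSS}) is at most $24rd\,p^2(4\varepsilon)^{d-1}a$.

Decrease $\varepsilon$, depending on $p$, until this is at most $a/4$, and increase
$C_0$ accordingly.
Some choice of offsets then has at most $a/4$ solutions.
Together with (\ref{eq:THREEQUARTERS}), this shows that fewer than $a$ other lines
of the same set are accessed between two accesses to a piece within a block.
Equation \ref{eq:COUNT} therefore holds for each array, and the case of bounded $R$
is handled as before.

\begin{theorem}\label{thm:MULTI}
Let $l\geq C_1R$.
Every computation with $p$ arrays has $\mu\geq(p+c_1/R)|\Omega|/w$.
If the grid is admissible, with $C_0$ now depending on $d$, $r$ and $p$, then for
suitable offsets the tilted sweep algorithm with LRU replacement has
$\mu\leq(p+C_3/R)|\Omega|/w$, where $C_3$ depends only on $d$, $r$ and $p$.
\end{theorem}

\section{Which array sizes are unfavorable}\label{sec:SIZES}
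In this section all grids are admissible and satisfy $l\geq C_1R$.
By Equation \ref{eq:RANGE}, the smallest possible order of the overhead is
$(S/w)^{-1/(d-1)}$.
Theorems \ref{thm:LOWER} and \ref{thm:UPPER} show that a family of grids attains
this order if and only if, for some fixed $c>0$,
\[
a\lambda_1\cdots\lambda_k\geq c\,(S/w)^{(k-1)/(d-1)},\qquad k=2,\dots,d-1 .
\]
For $d=2$ there is no condition at all.
For $d=3$ the only condition is $a\lambda_1\lambda_2\geq c\sqrt{S/w}$.

Let $a=w=1$, the setting of the upper bound in \cite{FW}.
The favorable grids constructed there have $\lambda_1\geq(S/f)^{1/d}$ with $f$
independent of $S$.
Equation \ref{eq:RANGE} gives $R\geq(S/f)^{1/(d-1)}$ for them.
Their optimal overhead is therefore of order $S^{-1/(d-1)}$, even though the cache
is direct-mapped.

Now take in addition $d=3$ and the 7-point star.
The integer points of $\conv(K-K)$ are exactly those of $K-K$.
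Admissibility thus holds whenever the seven operands of a stencil occupy different
cache locations, and the optimal overhead is of order
$\max(1/(\lambda_1\lambda_2),S^{-1/2})$.
Two examples show that it is not governed by the shortest vector.

First let $S=M^2$, where $M\geq16$ is a power of two, and let $n_1\equiv3$ and
$n_1n_2\equiv M \bmod S$.
The lattice is given by $x_1+3x_2+Mx_3\equiv0\bmod M^2$.
For a solution of norm less than $M/4$ the left side is smaller than $M^2$ in
absolute value, and so it vanishes.
Since $|x_1+3x_2|<M$, the solution is a multiple of $(3,-1,0)$.
Thus $\lambda_1=3$ and $\lambda_2\geq M/4$.
This grid has a very short vector, yet its overhead has the best possible order
$S^{-1/2}$.

Next let $S=M^8$ with $M\geq3$, and let $n_1\equiv n_2\equiv M\bmod S$.
The lattice is given by $x_1+Mx_2+M^2x_3\equiv0\bmod S$.
It contains $(M,-1,0)$ and $(0,M,-1)$, and no nonzero vector of norm less than
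$M$.
Thus $\lambda_1=\lambda_2=M$.
The length of the shortest vector tends to infinity with $S$, yet the optimal
overhead is of order $S^{-1/4}$.

\section{The leading constant for fully associative caches}\label{sec:CONSTANT}
Finally, let $z=w=1$, and let the algorithm decide which word to evict, as in
\cite{HJ}.
Fix a stencil with $K=-K$.
Let $P=\conv K$ and $V=\vol P$, and put
\[
\gamma=(d-1)(V/S)^{1/(d-1)} .
\]
We compare the optimal overhead with $\gamma$ as $S\to\infty$ and
$l/S^{1/(d-1)}\to\infty$.

\paragraph{Lower bound.}
For stencils that are $\ell^1$ balls, the lower bound $(1-o(1))\gamma$ is that of
\cite{HJ}.\footnote{In \cite{HJ} a word that is read again must first be written
back, so each repeated read is charged twice. We halve their constants and set
their block size to one.}
It extends to our stencils by the phase argument of \cite{HK} and the following
theorem of Ruzsa \cite{RUZSA}, see \cite[Theorem 2]{BE}.
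If a finite set $K\ni\mathbf{0}$ generates $\Z^d$, then every set $X\subset\Z^d$ of
$n$ points satisfies
\[
|X+K|\geq n+(1-o(1))\,d\,V^{1/d}n^{1-1/d}\qquad(n\to\infty).
\]
Divide a computation into consecutive groups of $n=\lceil S(S/V)^{1/(d-1)}\rceil$
points, so that $V^{1/d}n^{1-1/d}\geq S$.
A group $X$ causes at least $|X+K|-S$ misses.
For a full group this is at least $n+(d-1-o(1))S=n(1+(1-o(1))\gamma)$, and for a
final incomplete group it is at least $|X|-S$.
Since $n=o(|\Omega|)$ and $S=o(\gamma|\Omega|)$, the overhead is at least
$(1-o(1))\gamma$.

\paragraph{Sweeping one pencil.}
Like \cite{FW} and \cite{HJ}, we divide the grid into long pencils.
As their cross-section we take a projection of the stencil itself.
Choose $\bv$ on the boundary of $P$, and $\xi$ with
$\xi\cdot\bv=\max_{\by\in P}\xi\cdot\by=1$.
Let $\pi(\by)=\by-(\xi\cdot\by)\bv$ be the projection along $\bv$ onto
$\xi^\perp$, and define
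\[
B=\pi(P),\qquad U=\vol(B+[-1,1]\bv),\qquad\theta=U/V .
\]
The set $B$ is convex and symmetric.
Define $t$ by
\begin{equation}\label{eq:T}
U(t+d+2)^{d-1}=S-1 ,
\end{equation}
with $S$ so large that $t>1$.
A \textit{pencil} is a set $X\subset\Omega$ with $\pi(X)\subset\bc+tB$ for some
$\bc\in\xi^\perp$.
We claim that a pencil can be computed with at most $|X+K|$ misses.

Order $\Z^d$ by the value of $\xi\cdot\by$, breaking ties lexicographically.
This order $\prec$ is invariant under translations.
Let $\bk$ be the largest element of $K$.
Then $-\bk$ is the smallest, and $\xi\cdot\bk=1$.
Visit $X$ in this order, and keep each word from its first use to its last.
A word $u(\by)$ kept during the visit to $\bx$ is used at some point
$\preceq\bx$ and at some point $\succeq\bx$, so
\[
\bx-\bk\preceq\by\preceq\bx+\bk .
\]
Let $W$ be the set of points whose words are kept at that time, with $\bx+\bk$
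left out.
No two points of $W$ differ by a nonzero integer multiple of $2\bk$.
Hence the cubes $\by+2j\bk+[-\frac12,\frac12)^d$, with $\by\in W$ and $j\in\Z$, are
disjoint.

To locate these cubes we project along $\bk$, using
\[
\pi'(\by)=\by-(\xi\cdot\by)\bk=\pi(\by)-(\xi\cdot\by)\pi(\bk).
\]
For $\by\in W$ we have $\pi(\by)\in\bc+(t+1)B$ and $|\xi\cdot(\by-\bx)|\leq1$.
So $\pi'(\by)\in\bc'+(t+2)B$, where $\bc'=\bc-(\xi\cdot\bx)\pi(\bk)$.
Moreover $\pi'(P)\subset2B$, and $[-\frac12,\frac12]^d\subset\frac d2P$ because $K$
contains the star.
All the cubes therefore lie in the cylinder $\bc'+(t+d+2)B+\mathbb{R}\bk$.
As $\xi\cdot\bk=\xi\cdot\bv$, this cylinder has volume $U(t+d+2)^{d-1}$ per period
$2\bk$.
The cubes have volume $|W|$ per period, so $|W|\leq S-1$ by Equation \ref{eq:T}.
The kept words fit in the cache, which proves the claim.

\paragraph{Dividing the grid into pencils.}
For a partition of $\Omega$ into pencils $X_i$ the claim gives
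\begin{equation}\label{eq:MULT}
\mu\leq\sum_i|X_i+K|=\sum_{\by\in\Omega+K}\nu(\by),\qquad
\nu(\by)=|\{i\mid\by\in X_i+K\}| .
\end{equation}
If $X_i$ has center $\bc_i$, it contributes to $\nu(\by)$ only when
$\bc_i\in\pi(\by)+(t+1)B$.

Suppose first that $B$ tiles $\xi^\perp$ by a lattice of translations.
Tile with $tB$, shift the tiling uniformly at random, and assign each $\bx$ to a
tile containing $\pi(\bx)$.
The expected number of centers in $\pi(\by)+(t+1)B$ is $((t+1)/t)^{d-1}$, and this
bounds the expectation of $\nu(\by)$.

For general $B$ we use random carving, a device from metric decompositions
\cite{CCGGP} that also underlies the foams of \cite{KORW}.
Draw $\bc_1,\bc_2,\dots$ independently and uniformly from a ball in $\xi^\perp$ that
contains $\pi(\Omega+K)+(t+1)B$.
Assign $\bx\in\Omega$ to the first $i$ with $\pi(\bx)\in\bc_i+tB$.
Almost surely every point is assigned.
Once a center falls in $\pi(\by)+(t-1)B$, all points of $\Omega\cap(\by-K)$ have
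been assigned.
So $\nu(\by)$ is at most the number of centers that fall in $\pi(\by)+(t+1)B$, up to
and including the first that falls in $\pi(\by)+(t-1)B$.
This number is geometrically distributed, with mean $((t+1)/(t-1))^{d-1}$.

Put $\beta=1$ if $B$ tiles $\xi^\perp$ by a lattice of translations, and $\beta=2$
otherwise.
In both cases the expectation of $\nu(\by)$ is at most
$1+\beta(d-1)/t+O(t^{-2})$.
Equation \ref{eq:T} gives $(d-1)/t=(1+o(1))\theta^{1/(d-1)}\gamma$, and
$|\Omega+K|\leq|\Omega|(1+2r/l)^d=|\Omega|(1+o(\gamma))$.
Some partition does at least as well as the expectation in Equation
\ref{eq:MULT}, so we arrive at the following result.

\begin{theorem}\label{thm:CONSTANT}
Fix $d\geq2$, a symmetric stencil containing the star, and $\bv,\xi$ as above.
Let the cache be fully associative and explicitly managed, with $w=1$.
As $S\to\infty$ and $l/S^{1/(d-1)}\to\infty$, the least number of misses $\mu^*$
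satisfies
\[
(1-o(1))\,\gamma\leq\frac{\mu^*}{|\Omega|}-1\leq
\left(\beta\,\theta^{1/(d-1)}+o(1)\right)\gamma .
\]
\end{theorem}

Appendix B shows that $\theta\leq d$.
For every such stencil the ratio between the two constants is therefore at most
$2d^{1/(d-1)}$, which tends to $2$.
If $P$ is the cube $[-r,r]^d$, the choice $\bv=r\be_d$ gives $\beta=\theta=1$, and
the bounds coincide.

For star stencils of any radius, and for the $\ell^1$ balls of \cite{HJ}, $P$ is an
octahedron.
We take $\bv$ along $(1,\dots,1)$.
By Appendix B, $\beta=1$ and $\theta=3/2$ for $d=3$ and $d=4$, and
$\theta\leq\sqrt d$ for all $d$.
The ratio is thus $(3/2)^{1/2}$ for $d=3$ and $(3/2)^{1/3}$ for $d=4$, against
$\sqrt2$ and $24^{1/3}$ in \cite{HJ}.
For $d\geq5$ it is at most $2d^{1/(2d-2)}<2.45$, against
$(d!)^{1/(d-1)}>3.3$.
For $d=2$ it is $1$, as in \cite{HJ}.
Table \ref{tab:STAR} lists the constants for radius one.

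\begin{table}[htb]
\centering
\begin{tabular}{c|c|c|c}
$d$ & lower bound \cite{HJ} & upper bound \cite{HJ} & Theorem \ref{thm:CONSTANT}\\
\hline
$3$ & $4/\sqrt3\approx2.31$ & $4\sqrt{2/3}\approx3.27$ & $2\sqrt2\approx2.83$\\
$4$ & $2.62$ & $7.56$ & $3$\\
$5$ & $2.87$ & $9.51$ & $6.73$\\
$d\to\infty$ & $\to2\mathrm{e}\approx5.44$ & $\sim2d$ & $\to4\mathrm{e}\approx10.87$
\end{tabular}
\caption{\label{tab:STAR}Coefficient of $S^{-1/(d-1)}$ in the overhead of the
$(2d+1)$-point star, for a fully associative cache with one-word lines.}
\end{table}

\section{Conclusions and future work}
On a large admissible grid, the optimal overhead of a pointwise stencil computation
is of order $1/R$, uniformly in the associativity, the number of sets and the line
size.
It is attained under LRU replacement by sweeping rectangular blocks with a suitably
tilted hyperplane.
For fully associative, explicitly managed caches with one-word lines, the leading
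constant for star stencils is now known within a factor that does not grow with the
dimension.

Several questions remain.
We have no matching bounds for grids that are not admissible, or that have a side
shorter than $C_1R$.
The exact constant for the star is still unknown for $d\geq3$, and we have not
extended Theorem \ref{thm:CONSTANT} to the longer lines and specially designed
layouts of \cite{HJ}.
The constants in Theorems \ref{thm:LOWER}--\ref{thm:MULTI} are far from optimized,
so the benefit of a tilted sweep at present cache sizes has to be settled by
measurement.

\section*{Appendix A: Counting points of the interference lattice}
Let $\bb_1,\dots,\bb_d\in\Lambda$ be linearly independent, with
$\|\bb_i\|=\lambda_i$, and let $k\geq2$ attain the minimum in Equation \ref{eq:R}.
The integer combinations $\sum_{i\leq k}j_i\bb_i$ with $|j_i|\leq t/(d\lambda_i)$
are distinct and have norm at most $t$.
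Since $2\lfloor x\rfloor+1\geq x$ for $x\geq0$, we get
\begin{equation}\label{eq:NLOW}
N(t)\geq\frac{(t/d)^k}{\lambda_1\cdots\lambda_k}=\frac{at^k}{d^kR^{k-1}}
\geq\frac{at^2}{d^dR}\qquad\text{for }t\geq R .
\end{equation}

In the other direction we use a theorem of Henk \cite[Theorem 1.5]{HENK}.
Applied to the cube $[-t,t]^d$, it states that
\[
N(t)<2^{d-1}\prod_{i=1}^d\left\lfloor\frac{2t}{\lambda_i}+1\right\rfloor .
\]
Let $\lambda_2\leq t\leq R$, and now let $k\geq2$ be the number of minima that do
not exceed $t$.
The first $k$ factors are at most $3t/\lambda_i$ and the others are at most $3$, so
\begin{equation}\label{eq:NUP}
N(t)\leq\frac{6^dt^k}{\lambda_1\cdots\lambda_k}\leq\frac{6^dat^k}{R^{k-1}}
\leq\frac{6^dat^2}{R} .
\end{equation}

Let $\bb$ be a shortest nonzero vector of $\Lambda$, and let $s\leq R$.
A lattice vector outside $\Z\bb$ is linearly independent of $\bb$, so its norm is at
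least $\lambda_2$.
Divide the vectors of this kind with norm at most $s$ into shells
$t/2<\|\by\|\leq t$, where $t=s,s/2,s/4,\dots$.
A nonempty shell has $t\geq\lambda_2$, and by Equation \ref{eq:NUP} the sum of
$1/\|\by\|$ over it is at most $2N(t)/t\leq2\cdot6^dat/R$.
Summing the geometric series gives
\begin{equation}\label{eq:SUM}
\sum_{\substack{\by\in\Lambda\setminus\Z\bb\\ \|\by\|\leq s}}\frac1{\|\by\|}
\leq\frac{4\cdot6^das}{R} .
\end{equation}

\section*{Appendix B: The cylinder around a stencil}
We use the notation of Section \ref{sec:CONSTANT}.
For $\by\in B$, let $g(\by)$ be the length of the interval
$\{\tau\mid\by+\tau\bv\in P\}$.
The mean of $g$ over $B$ equals $2V/U$.
The function $g$ is concave and nonnegative, and $g(\mathbf{0})=2$.
So $g\geq2(1-\alpha)$ on $\alpha B$ for $0\leq\alpha\leq1$, and the mean is at least
\[
\int_0^12(1-\alpha)(d-1)\alpha^{d-2}\,\mathrm{d}\alpha=\frac2d .
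\]
Hence $\theta\leq d$.

Now let $P=\{\by\mid\sum_i|y_i|\leq r\}$, so that $V=(2r)^d/d!$.
Take $\bv=(r/d)(1,\dots,1)$ and $\xi=(1,\dots,1)/r$, for which $\pi$ is an orthogonal
projection.
The facets of $P$ correspond to sign vectors $\eta\in\{-1,1\}^d$.
The area of a facet times its outer unit normal is $r^{d-1}\eta/(d-1)!$.
The projections of the facets cover $B$ twice, and $U$ is the area of $B$ times
twice the Euclidean length of $\bv$.
Therefore
\[
U=\sum_\eta\frac{r^{d-1}}{(d-1)!}\,|\eta\cdot\bv|,\qquad
\theta=2^{-d}\sum_\eta|\eta_1+\dots+\eta_d|\leq\sqrt d ,
\]
where the last step is the Cauchy--Schwarz inequality.
For $d=2,3,4,5$ the values of $\theta$ are $1$, $3/2$, $3/2$ and $15/8$.

The points $\pi(r\be_i)$ are the vertices of a regular simplex centered at the
origin, and $B$ is the convex hull of this simplex and its negative.
For $d=2,3,4$ this hull is a segment, a regular hexagon and a cube, respectively.
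Each of these tiles by a lattice of translations, so $\beta=1$ in these dimensions.

\end{document}
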